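# Sharp Minimax Risk for Reduced-Rank Regression: Random Design, Unknown Covariance, and Every Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

A rank constraint removes parameters from multi-output regression, but the parameter count does not determine the test error when the sample size is comparable to the dimension. We determine this error, with its leading constant, for Gaussian inputs of unknown covariance. With $N\ge p+2$ samples, $p$ inputs, $q$ outputs, rank at most $r$, and noise variance $\sigma^2$, the minimax excess risk lies between $\sigma^2F$ and $(1+O(p^{-1/27}))\sigma^2F$, where
$$F=\frac{rp}{N-p-1}+\frac{r(q-r)}{N-r-1}.$$
The error term is uniform in $N$, $q$, and $r$, and no signal strength or eigengap is assumed. First, a change of input basis that preserves every prediction reduces the problem to estimating one unusually noisy row of a low-rank matrix. Second, three extra rows suffice to replace any smooth row denoiser by a linear one. Third, extra noise on that row is compared with randomly discarding outputs. At proportional rank, the bound is attained by a polynomial-time learner that knows neither the rank nor the input covariance.

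## 1 Introduction

A low-rank linear predictor generalizes well only when it accounts for two sources of error: noise in the responses and the mismatch between training and test inputs. The second source is absent from matrix denoising and from fixed-design regression, and it is of leading order whenever the sample size is comparable to the input dimension. We study three questions: what the best worst-case test error is, when an in-sample guarantee suffices to attain it, and which learner attains it otherwise.

These questions concern reduced-rank regression, which also describes two-layer linear networks and low-rank updates of a frozen linear map. Without a rank constraint, the minimax risk is known exactly and is attained by least squares (Mourtada, 2022). With a rank constraint, finite-sample guarantees identify the rate $r(p+q)/N$ up to constants (Bunea et al., 2011; Negahban & Wainwright, 2011; Rohde & Tsybakov, 2011). Sharp constants have mainly been studied for denoising (Donoho & Gavish, 2014; Gavish & Donoho, 2017). To our knowledge, the sharp random-design risk was open.

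Our answer is a formula with two different denominators. The paper contributes three results:

- **A sharp risk formula for all shapes.** We prove a finite-sample lower bound and match it as $p\to\infty$, uniformly over the sample size, the number of outputs, and the rank (Section 2).
- **Prediction as one-row denoising.** In-sample arguments suffice when the rank is small (Section 3). At every rank, an exact reduction confines the effect of the random design to the noise level of a single row (Section 4).
- **An efficient learner that adapts to proportional rank.** A linearization inequality and a sketching inequality show that blockwise James–Stein shrinkage attains the formula (Section 5).

## 2 The regression problem and its minimax risk

We observe $N$ independent pairs $(x_i,\Theta^\top x_i+e_i)$, where $x_i\sim\mathcal N(0,\Sigma)$ in $\mathbb R^p$ and $e_i\sim\mathcal N(0,\sigma^2I_q)$ is independent of $x_i$. The matrices $\Sigma\succ0$ and $\Theta\in\mathbb R^{p\times q}$ are unknown, and $\sigma$ is known. A learner returns a possibly randomized predictor $\widehat g$. For a fresh input $x_0$, define
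$$\mathfrak M=\inf_{\widehat g}\ \sup_{\Sigma\succ0,\ \operatorname{rank}\Theta\le r}\mathbb E\,|\widehat g(x_0)-\Theta^\top x_0|^2 .$$
Write $a=p-r$, $b=q-r$, and
$$F=\frac{rp}{N-p-1}+\frac{rb}{N-r-1}. \tag{1}$$
Throughout, $C$ denotes an absolute constant that may change between lines.

**Theorem 1 (Sharp random-design risk).** *For all $N\ge p+2$ and $1\le r\le\min(p,q)$,*
$$\sigma^2F\le\mathfrak M\le(1+Cp^{-1/27})\,\sigma^2F .$$
*The lower bound also holds when $\Sigma$ is known.*

Appendix B proves the lower bound and assembles the upper bound from Sections 3–5. The first term of (1) is the cost of regressing $r$ outputs on all $p$ inputs. The second is the cost of regressing the other $b$ outputs on $r$ known features. The theorem says that finding these outputs and features costs nothing further at leading order, even when the signal is too weak to identify them.

The parameter count $d=r(p+q-r)$ does not give this value. For $N=2p$, $q=p$, and $r=p/2$, we have $F\sim2p/3$, whereas $d/N\sim3p/8$ and $d/(N-p-1)\sim3p/4$. When $N=p+2$, either substitute can be wrong by an unbounded factor.

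From now on $\sigma=1$. Let $X$ be the $N\times p$ design and $\widehat\Theta$ the least-squares estimate. Its risk is $pq/(N-p-1)$, which equals $F$ when $r=\min(p,q)$. We therefore assume $a,b\ge1$.

## 3 When is in-sample denoising enough?

Our in-sample tool averages projections with the exponential weights of Leung & Barron (2006). Let $r\le n$, $r<k$, and $m=k-r$. For $Y\in\mathbb R^{n\times k}$, set
$$\bar Q(Y)=\frac{\int Q\,e^{-\|YQ\|_F^2/4}\,dQ}{\int e^{-\|YQ\|_F^2/4}\,dQ}, \tag{2}$$
where $dQ$ is the uniform measure on rank-$m$ orthogonal projections of $\mathbb R^k$. This matrix depends only on $Y^\top Y$. Call a random matrix *left-spherical* if its law is invariant under left multiplication by orthogonal matrices.

**Lemma 2 (In-sample estimates).** *Let $Y=\Xi+Z$, where $\operatorname{rank}\Xi\le r$ and $Z$ is a standard Gaussian matrix independent of $\Xi$. Let $y$ be a row of $Y$.*

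1. *With the other rows fixed, $f(y)=\bar Qy$ satisfies $2\operatorname{div}f-|f|^2=2m-y^\top\bar Qy$.*
2. *For fixed $\Xi$, $\ \mathbb E\|Y(I-\bar Q)-\Xi\|_F^2\le r(n+m)+Cr\sqrt m$. Each zero row of $\Xi$ contributes at most $r$.*
3. *If $\Xi$ is left-spherical, then $\mathbb E\big(y^\top\bar Qy-m(1+r/n)\big)_+\le C(n+k)/\sqrt n$.*

Test error weights the in-sample errors unevenly. When the rank is small, the weights on the $r$ signal directions are nearly equal, and the two bounds in part 2 suffice.

**Proposition 3 (Small rank).** *If $p\ge20$ and $r\le p/2$, the linear predictor with coefficient matrix $\widehat\Theta\,(I-\bar Q(X\widehat\Theta))$ has risk at most $(1+C\sqrt{r/p})F$.*

Both proofs are in Appendix C. When $r$ is proportional to $N$, the weights on the signal directions vary by a constant factor and are correlated with the in-sample signal strengths. An unweighted bound then no longer gives the leading constant.

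## 4 Reducing prediction to one noisy row

Predictions are unchanged by $(x,\Theta)\mapsto(T^{-\top}x,T\Theta)$ for any invertible $T$. We choose $T$ to whiten the training inputs and the test input together. This produces the following experiment.

**Row model.** Fix a known $s\in(0,1)$ and an unknown $\Xi_*\in\mathbb R^{p\times q}$ of rank at most $r$. Let $\Xi=O\Xi_*$, with $O$ Haar orthogonal, and let $Y=\Xi+Z$ have rows $y_i=\xi_i+z_i$. We observe $y_1,\dots,y_{p-1}$ and
$$\widetilde y_p=\sqrt s\,y_p+\sqrt{1-s}\,z_p',$$
where $z_p'$ is independent standard Gaussian noise. The target is $\mu=\sqrt s\,\xi_p$.

Define
$$\rho(s,\alpha)=r+\frac{bs\alpha}{1-(1-s)\alpha},\qquad \rho(s)=\mathbb E\,\rho(s,\alpha),\quad \alpha\sim\mathrm{Beta}(r/2,a/2). \tag{3}$$

**Proposition 4 (Exact row reduction).** *Suppose an estimator in the row model satisfies $\mathbb E|\widehat\mu-\mu|^2\le\kappa\rho(s)$ for all $s$ and $\Xi_*$. Then there is a learner with risk at most $\kappa F$. For each test input it uses least squares, one change of basis, and one call to $\widehat\mu$.*

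The noise level is set by $s=(1+x_0^\top(X^\top X)^{-1}x_0)^{-1}$. Including $x_0$ in the whitening makes $s$ independent of the transformed signal, which removes the correlation encountered in Section 3. Appendix D.1 gives the construction.

### 4.1 Ranks close to the input dimension

When $a$ is small, the null space of the first $p-1$ rows contains all but a few of the $b$ directions that should be shrunk.

**Proposition 5 (Large rank).** *There is a row estimator with $\mathbb E|\widehat\mu-\mu|^2\le\rho(s)+a+3$. Consequently,*
$$\mathfrak M\le\Big(1+\frac{a+3}{r}\Big)F .$$

The estimator applies James–Stein shrinkage on that null space (Appendix D.2). The second claim follows from $\rho(s)\ge r$ and Proposition 4.

## 5 Shrinking without knowing the rank

For the remaining ranks, we learn output directions from most rows and shrinkage factors from the rest. Let $w=\lfloor p^{2/3}\rfloor$.

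**Block estimator.**

1. Compute the spectral projections $P_\ell$ of $\sum_{i\le p-w}y_iy_i^\top$, and let $h_\ell$ be their ranks. A nontrivial null space counts as one block.
2. For $p-w<i<p$, form $\widetilde y_i=\sqrt s\,y_i+\sqrt{1-s}\,z_i'$ with fresh noise. Let $H$ have rows $\widetilde y_{p-w+1},\dots,\widetilde y_p$.
3. Return
$$\widehat\mu=\sum_\ell\Big(1-\frac{wh_\ell-2}{\|HP_\ell\|_F^2}\Big)P_\ell\,\widetilde y_p . \tag{4}$$

**Theorem 6 (Adaptation to proportional rank).** *Let $\varepsilon=p^{-1/27}$. If $p$ exceeds an absolute constant, $r\ge\varepsilon^2p$, and $a\ge\varepsilon p$, then (4) satisfies*
$$\mathbb E|\widehat\mu-\mu|^2\le(1+C\varepsilon)\rho(s)$$
*for every $q$, $s$, and $\Xi_*$.*

Estimator (4) nearly matches the best rule that is linear in the target row. We must therefore show that a good linear rule exists at every noise level. Lemma 2 supplies only a nonlinear rule at $s=1$. The next two lemmas remove these restrictions in turn.

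### 5.1 Linearizing with three extra rows

Under unit Gaussian noise, the estimator $y-f(y)$ improves on $y$ by $\mathbb E[2\operatorname{div}f-|f|^2]$. Three auxiliary rows recover this entire improvement with a linear map.

**Lemma 7 (Three-row linearization).** *Let $y_1,\dots,y_4\in\mathbb R^k$ be the rows of a left-spherical matrix with finite moments. Let $f:\mathbb R^k\to\mathbb R^k$ be smooth, with $f$ and its Jacobian $\nabla f$ of polynomial growth. Set*
$$A=\int_{S^2}\nabla f(\theta_1y_1+\theta_2y_2+\theta_3y_3)\,d\theta ,$$
*where $d\theta$ is the uniform probability measure. Then*
$$\mathbb E\big[2\operatorname{tr}A-|Ay_4|^2\big]\ge\mathbb E\big[2\operatorname{div}f(y_4)-|f(y_4)|^2\big].$$

The rows need not be independent or Gaussian, and no Lipschitz constant appears. The proof identifies $Ay_4$ with an operator on $S^3$ whose eigenvalues are $0$ and $\pm1$ (Appendix E.1).

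### 5.2 Trading extra noise for fewer outputs

Extra noise on the target row adds a ridge term to its conditional second-moment matrix. Restricting that matrix to a random subspace has a similar effect on its inverse.

**Lemma 8 (Sketch-to-ridge comparison).** *Let $\Omega\succeq I_q$, $\lambda>0$, and $\Delta\ge10$. Let $V$ be a uniform $q\times k$ matrix with orthonormal columns. If $\operatorname{tr}[\Omega(\Omega+\lambda I)^{-1}]\ge k+\Delta$, then*
$$\mathbb E\operatorname{tr}(V^\top\Omega V)^{-1}\le\frac{q-k}{\lambda}\Big(1+\frac3\Delta\Big).$$

Discarding outputs preserves the rank constraint, so Lemmas 2 and 7 bound the left side from below. For a suitable $k$, the two bounds conflict unless the ridge trace is small, and that trace determines the error of the best linear rule. Appendices E.2 and E.3 prove Lemma 8 and Theorem 6. The sketch and the integral (2) appear only in the analysis of (4).

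## 6 Related work

Classical theory describes reduced-rank regression with fixed dimensions and a fixed signal (Anderson, 1999). High-dimensional analyses give rates and oracle inequalities (Bunea et al., 2011; Negahban & Wainwright, 2011; Rohde & Tsybakov, 2011; Dalalyan, 2020; Wu et al., 2020). Mourtada (2022) gives the exact random-design minimax risk of unconstrained regression for general input laws. Theorem 1 recovers its Gaussian value at full rank, and our lower bound applies its diffuse-prior argument to each factor separately.

For denoising, Donoho & Gavish (2014) compute the minimax risk of singular value soft thresholding and prove a dimension-counting lower bound for all estimators. Gavish & Donoho (2017) derive optimal shrinkage at fixed rank, Romanov & Gavish (2018) conjecture that the lower bound is tight at proportional rank, and Troiani et al. (2022) study rotationally invariant priors. Lemma 2 has the same leading term as that lower bound. It serves here as an input to the out-of-sample problem.

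Several techniques come from earlier work. The identity in Lemma 2(1) is that of Leung & Barron (2006). Yun & Dudeja (2025) use polar coordinates like ours for the same Gibbs measure. Including the test input in the Gram matrix goes back to Vovk (2001), Azoury & Warmuth (2001), and Forster & Warmuth (2002). Estimating eigenvectors and variances on separate rows follows Abadir et al. (2014) and Lam (2016). The transform behind Lemma 7 was studied in integral geometry by Makai et al. (2001). The correspondence between sketching and ridge regularization is established (Dereziński et al., 2020; LeJeune et al., 2024); Lemma 8 is a one-sided finite-dimensional version without condition-number dependence.

## 7 Limitations

The bounds agree as $p\to\infty$; we do not prove $\mathfrak M=\sigma^2F$ at finite $p$ below full rank. The exponent $1/27$ is not optimized. The proof uses Gaussian inputs and isotropic Gaussian noise of known variance. Three learners cover the three ranges of rank, and we make no running-time claim for the small-rank learner. The other two are nonlinear in the test input. When $\Sigma$ is known, projecting them onto linear functions in $L^2$ gives linear predictors with no larger risk.

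## 8 Discussion and Conclusion

We determine the leading constant of the minimax test error in reduced-rank regression with Gaussian inputs. The cost of inverting the full design is paid by only $r$ output directions, while the remaining outputs pay for an $r$-dimensional regression. At small rank, this follows from in-sample estimates. At proportional rank, it follows from a one-row reduction, an exact linearization, and a comparison between noise and sketching. Whether a similar formula holds for general input distributions remains open.

## References

- Abadir, Distaso & Žikeš (2014). Design-free estimation of variance matrices. *J. Econometrics*.
- Anderson (1999). Asymptotic distribution of the reduced rank regression estimator under general conditions. *Ann. Statist.*
- Azoury & Warmuth (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*.
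- Bunea, She & Wegkamp (2011). Optimal selection of reduced rank estimators of high-dimensional matrices. *Ann. Statist.*
- Candès, Sing-Long & Trzasko (2013). Unbiased risk estimates for singular value thresholding and spectral estimators. *IEEE Trans. Signal Process.*
- Dalalyan (2020). Exponential weights in multivariate regression and a low-rankness favoring prior. *Ann. Inst. H. Poincaré Probab. Statist.*
- Davidson & Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*.
- Dereziński, Liang, Liao & Mahoney (2020). Precise expressions for random projections. *NeurIPS*.
- Donoho & Gavish (2014). Minimax risk of matrix denoising by singular value thresholding. *Ann. Statist.*
- Eaton (1989). *Group Invariance Applications in Statistics*. IMS.
- Forster & Warmuth (2002). Relative expected instantaneous loss bounds. *J. Comput. System Sci.*
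- Gavish & Donoho (2017). Optimal shrinkage of singular values. *IEEE Trans. Inform. Theory*.
- Lam (2016). Nonparametric eigenvalue-regularized precision or covariance matrix estimator. *Ann. Statist.*
- LeJeune, Patil, Javadi, Baraniuk & Tibshirani (2024). Asymptotics of the sketched pseudoinverse. *SIAM J. Math. Data Sci.*
- Leung & Barron (2006). Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory*.
- Makai, Martini & Ódor (2001). On an integro-differential transform on the sphere. *Studia Sci. Math. Hungar.*
- Mourtada (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.*
- Muirhead (1982). *Aspects of Multivariate Statistical Theory*. Wiley.
- Negahban & Wainwright (2011). Estimation of (near) low-rank matrices with noise and high-dimensional scaling. *Ann. Statist.*
- Rohde & Tsybakov (2011). Estimation of high-dimensional low-rank matrices. *Ann. Statist.*
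- Romanov & Gavish (2018). Near-optimal matrix recovery from random linear measurements. *PNAS*.
- Stein (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*
- Troiani, Erba, Krzakala, Maillard & Zdeborová (2022). Optimal denoising of rotationally invariant rectangular matrices. *MSML*.
- Vovk (2001). Competitive on-line statistics. *Int. Stat. Rev.*
- Wu, Wong, Li, Liu & Kanade (2020). Adaptive reduced rank regression. *NeurIPS*.
- Yun & Dudeja (2025). High-dimensional asymptotics of differentially private PCA. arXiv:2511.07270.

## Appendix A Notation and standard facts

Rows are written as column vectors. We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Symbols introduced in a proof are local to it.

**(F1) Stein's formula** (Stein, 1981). For $y\sim\mathcal N(\mu,I_k)$ and weakly differentiable $f$ with integrable terms, $\mathbb E(y-\mu)^\top f=\mathbb E\operatorname{div}f$. Hence
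$$\mathbb E|y-f-\mu|^2=k-\mathbb E[2\operatorname{div}f-|f|^2].$$
For $k\ge3$, the James–Stein choice $f=(k-2)y/|y|^2$ has risk $k-(k-2)^2\,\mathbb E|y|^{-2}$.

**(F2) Gaussian matrices** (Muirhead, 1982; Davidson & Szarek, 2001). Let $G$ be $n\times k$ standard Gaussian with $n\ge k$.

- The factor $G(G^\top G)^{-1/2}$ is uniform and independent of $G^\top G$. This also holds when the rows have any common nonsingular covariance.
- For an independent standard Gaussian $g$, the form $g^\top(G^\top G)^{-1}g$ has the law of a ratio $\chi^2_k/\chi^2_{n-k+1}$ of independent variables.
- The trace of $(G^\top G)^{-1}$ has finite moments of every order below $(n-k+1)/2$. For $n\ge k+2$ and $n\ge k+4$, respectively,
$$\mathbb E(G^\top G)^{-1}=\frac{I}{n-k-1},\qquad \mathbb E\operatorname{tr}(G^\top G)^{-2}=\frac{k(n-1)}{(n-k)(n-k-1)(n-k-3)}.$$
- Each of the events $\sigma_{\min}(G)\le\sqrt n-\sqrt k-t$ and $\|G\|\ge\sqrt n+\sqrt k+t$ has probability at most $e^{-t^2/2}$.

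**(F3) Haar corners** (Eaton, 1989, Chapter 7). An $r\times m$ block of a Haar matrix in $O(r+m)$ has density proportional to $\det(I-W^\top W)^{-1/2}$ on $\|W\|<1$.

**(F4) Truncated SVD** (Candès et al., 2013). Suppose the singular values of $Y\in\mathbb R^{n\times k}$ are positive and distinct, with squares $l_1>l_2>\cdots$. The divergence formula for spectral maps gives, for the best rank-$r$ approximation $Y_r$,
$$\operatorname{div}Y_r=r(n+k-r)+2\sum_{i\le r<j}\frac{l_j}{l_i-l_j}.$$

**(F5) Funk–Hecke formula.** Let $g$ be a spherical harmonic of degree $\ell$ on $S^3$. Its average over $\{v:v^\top u=\cos\vartheta\}$ is $g(u)\sin((\ell+1)\vartheta)/((\ell+1)\sin\vartheta)$.

## Appendix B Proof of the risk formula

### B.1 Lower bound

A known covariance can be whitened, so take $\Sigma=I$. Let $B_0$ consist of the first $r$ columns of $I_p$. Use the prior
$$\Theta=[\,B,\ BA/L\,],\qquad B=LB_0+B',$$
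where $B'\in\mathbb R^{p\times r}$ and $A\in\mathbb R^{r\times b}$ have independent $\mathcal N(0,\tau^2)$ entries. The test input is independent of $\Theta$ and of the data. The Bayes risk is therefore the expected sum of the posterior variances of the entries of $\Theta$.

Additional information can only reduce these expected variances. For the first $r$ columns, reveal $A$. For the others, reveal $B$. Both conditional models are linear Gaussian. With $\bar B=B/L$, they give
$$\mathfrak M\ge\mathbb E\operatorname{tr}\big[(I+AA^\top/L^2)\otimes X^\top X+\tau^{-2}I\big]^{-1}+b\,\mathbb E\operatorname{tr}\big[\bar B(\bar B^\top X^\top X\bar B+\tau^{-2}I)^{-1}\bar B^\top\big].$$
Let $L\to\infty$ and then $\tau\to\infty$. Fatou's lemma and (F2) yield
$$\mathfrak M\ge r\,\mathbb E\operatorname{tr}(X^\top X)^{-1}+b\,\mathbb E\operatorname{tr}(B_0^\top X^\top XB_0)^{-1}=F .$$

### B.2 Upper bound

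For bounded $p$, Proposition 5 gives $\mathfrak M\le CF$. For large $p$, put $\varepsilon=p^{-1/27}$. Use Proposition 3 if $r<\varepsilon^2p$, and Proposition 5 if $a<\varepsilon p$. Otherwise use Theorem 6 with Proposition 4. Each case gives $\mathfrak M\le(1+C\varepsilon)F$. ∎

## Appendix C In-sample and small-rank proofs

Let $l_1\ge\dots\ge l_k$ be the eigenvalues of $Y^\top Y$, and put $R=\sum_{j>r}l_j$. Brackets $\langle\cdot\rangle$ denote averages over $Q$ with the weights in (2).

### C.1 A scalar integral

Suppose $u\in(0,1)$ has density proportional to $u^{m/2-1}(1-u)^{-1/2}e^{-\kappa u}$, where $m\ge1$ and $\kappa\ge0$. We show that
$$\kappa\,\mathbb Eu\le m/2+C\sqrt m. \tag{5}$$

Put $h=m/2$ and $T=\kappa-h$. The claim is immediate if $T\le0$. Otherwise $x=\kappa u-h$ has density proportional to $\gamma(x)(T-x)^{-1/2}$ on $(-h,T)$, where $\gamma(x)=(x+h)^{h-1}e^{-x}$. The normalizer is at least $T^{-1/2}\int_0^T\gamma$.

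The function $\gamma$ decreases on $[0,\infty)$, so $\int_0^{T/2}x\gamma\ge\gamma(T/2)T^2/8$. Splitting at $T/2$ gives
$$\int_0^T\frac{x\gamma(x)}{\sqrt{T-x}}\,dx\le\sqrt{\frac2T}\int_0^{T/2}x\gamma+\sqrt2\,T^{3/2}\gamma(T/2)\le9\sqrt{\frac2T}\int_0^Tx\gamma .$$
Thus $\mathbb Ex\le9\sqrt2\,\nu$, where $\nu=\int_0^\infty x\gamma\big/\int_0^\infty\gamma$.

Since $((x+h)\gamma)'=-x\gamma$, integration by parts gives $\int_0^\infty x^2\gamma=\int_0^\infty(x+h)\gamma$. Hence $\nu^2\le\nu+h$, and $\nu\le1+\sqrt h$. This proves (5).

### C.2 Energy of the projection average

Work in an eigenbasis of $Y^\top Y$. Write a uniform $Q$ as $BB^\top$, where $B$ is a uniform $k\times m$ orthonormal frame. Let $B_1$ be its first $r$ rows, and write the remaining square block in polar form as $B_2=JO$, with $J\succeq0$. Put $W=B_1O^\top$. Then $J^2=I-W^\top W$, and
$$\|YQ\|_F^2=R+\sum_{i\le r}E_i,\qquad E_i=\sum_{j\le m}(l_i-l_{r+j})W_{ij}^2 .$$

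Multiplying $B_2$ on the left by an independent Haar matrix preserves the law of $B$. Thus $O$ is Haar and independent of $B_1$, and $W$ has the law of $B_1$. By (F3), the weighted density of $W$ is proportional to
$$e^{-\sum_iE_i/4}\det(I-W^\top W)^{-1/2}.$$

Condition on all rows of $W$ except row $i$. Write that row as $\sqrt u\,(I-W_{-i}^\top W_{-i})^{1/2}\theta$ with $|\theta|=1$, and condition also on $\theta$. Then $u$ has the density in Appendix C.1, with $\kappa u=E_i/4$. Hence $\langle E_i\rangle\le2m+C\sqrt m$.

Sign symmetry makes $\bar Q$ diagonal, with entries in $[0,1]$. For $i\le r$, we have $(l_i-l_{r+1})\bar Q_{ii}\le\langle E_i\rangle$. Therefore
$$\operatorname{tr}(Y\bar QY^\top)\le R+2rm+Cr\sqrt m,\qquad \|Y\bar QY^\top\|\le l_{r+1}+Cm. \tag{6}$$

### C.3 Residual of the best approximation

The function $\Phi(Y)=\|Y\|_F^2-R$ is the maximum of $\|YP\|_F^2$ over rank-$r$ projections $P$, so it is convex. Its distributional Laplacian is therefore a nonnegative measure. On the open set of full measure in (F4), $\Phi$ is smooth with gradient $2Y_r$. Thus, as distributions,
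$$\Delta\Phi\ge2r(n+k-r),\qquad \Delta R\le2(n-r)m .$$

Fix $\Xi$. The heat equation gives $\frac d{dt}\mathbb ER(\Xi+\sqrt tZ)\le(n-r)m$, and $R(\Xi)=0$. Also $|\nabla R|^2=4R$ almost everywhere, so the Gaussian Poincaré inequality gives $\operatorname{Var}R\le4\mathbb ER$. We obtain
$$\mathbb ER\le(n-r)m,\qquad \mathbb E\big(R-(n-r)m\big)_+\le2\sqrt{nk}. \tag{7}$$

### C.4 Proof of Lemma 2

Differentiating (2) gives $\nabla f=\bar Q-\frac12\operatorname{Cov}(Qy)$, with covariance under $\langle\cdot\rangle$. Since $Q^2=Q$,
$$\operatorname{div}f=m-\tfrac12\big(y^\top\bar Qy-|f|^2\big)\le m .$$
This proves part 1.

By (F1), each row has risk $k-2m+\mathbb E\,y^\top\bar Qy$. Summing and using (6) and (7) gives the total bound in part 2. For a zero row of $\Xi$, (F1) gives $\mathbb E\,y^\top\bar Qy=\mathbb E\operatorname{div}f\le m$. Its risk is therefore at most $k-m=r$.

For part 3, left-sphericity shows that $y^\top\bar Qy$ has the law of $u^\top Y\bar QY^\top u$, with $u$ independent and uniform on $S^{n-1}$. Given $Y$, this form has mean $\operatorname{tr}(Y\bar QY^\top)/n$ and variance at most $2\|Y\bar QY^\top\|^2/n$. Weyl's inequality gives $l_{r+1}\le\|Z\|^2$. By (6), (7), and (F2), the required expectation is at most
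$$\frac{C(n+k)}{\sqrt n}+\frac{2\sqrt{nk}+Cr\sqrt m}{n}\le\frac{C(n+k)}{\sqrt n}.\qquad∎$$

### C.5 Proof of Proposition 3

The learner's predictions are invariant under invertible changes of input basis. We may thus assume that $\Sigma=I$ and that only the first $r$ rows of $\Theta$ are nonzero.

Let $T$ be the upper triangular factor in the QR decomposition of $X$, partitioned into sizes $r$ and $a$. By Bartlett's decomposition, its three nonzero blocks are independent, and $T_{12}$ is standard Gaussian. The Gram matrices of $T_{11}$ and $T_{22}$ are standard Wishart with $N$ and $N-r$ degrees of freedom.

We have $Y=T\widehat\Theta=T\Theta+Z$, with $Z$ standard Gaussian and independent of $X$. The last $a$ rows of $T\Theta$ vanish. The error $D=Y(I-\bar Q)-T\Theta$ depends only on $(T_{11},Z)$. Denote its row blocks by $D_1,D_2$, and put $v_i=\mathbb E[\|D_i\|_F^2\mid T_{11}]$. Lemma 2 gives
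$$v_1+v_2\le r(q+a)+Cr\sqrt b,\qquad v_2\le ra. \tag{8}$$

The test loss is
$$\|T^{-1}D\|_F^2=\|T_{11}^{-1}(D_1-T_{12}T_{22}^{-1}D_2)\|_F^2+\|T_{22}^{-1}D_2\|_F^2 .$$
Given $T_{11}$, the block $D_2$ is left-spherical. Averaging over $T_{12}$ and $T_{22}$ bounds the conditional risk by $\eta v_1+\nu v_2$, where
$$\eta=\|T_{11}^{-1}\|^2,\qquad \nu=\frac{1+\|T_{11}^{-1}\|_F^2}{N-p-1}\ge\frac1N .$$
By (8), this is at most
$$\eta\,(rq+Cr\sqrt b)+ra\max(\eta,\nu)\le\eta\,(rq+Cr\sqrt b)+ra\,\nu+ra\,(\eta-1/N)_+ . \tag{9}$$

Let $\varsigma=\eta^{-1/2}$, the least singular value of an $N\times r$ Gaussian matrix. On $\{\varsigma\ge\sqrt N/8\}$, we have $(\eta-1/N)_+\le CN^{-3/2}(\sqrt N-\varsigma)_+$. By (F2), the complement has probability at most $e^{-N/C}$, while $\mathbb E\eta^2\le C$ and $\mathbb E(\sqrt N-\varsigma)_+\le C\sqrt r$. Cauchy–Schwarz on the complement then gives
$$\mathbb E(\eta-1/N)_+\le C\sqrt r\,N^{-3/2}.$$

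Finally, (F2) gives $rq/(N-r-1)+ra\,\mathbb E\nu=F$. Also $F\ge r(q+a)/N$ and $\sqrt b\le(q+a)/\sqrt p$. The expectation of (9) is therefore at most $(1+C\sqrt{r/p})F$. ∎

## Appendix D Row reduction and large-rank proofs

### D.1 Proof of Proposition 4

Put $S=X^\top X+x_0x_0^\top$, $v=S^{-1/2}x_0$, and $s=1-|v|^2$. By (F2), $v$ is a row of a uniform $(N+1)\times p$ frame independent of $S$. Its direction is therefore uniform and independent of $(S,s)$, and
$$1-s\sim\mathrm{Beta}\big(p/2,(N+1-p)/2\big).$$

Choose $O$ uniformly among orthogonal matrices that map $v/|v|$ to the last coordinate vector. Then $O$ is Haar and independent of $(S,s)$. Set $T=OS^{1/2}$. We have
$$T^{-\top}X^\top XT^{-1}=\operatorname{diag}(1,\dots,1,s).$$
Given the inputs and $O$, the matrix $T\widehat\Theta$ thus equals $\Xi=T\Theta$ plus independent Gaussian entries with row variances $1,\dots,1,1/s$. Multiply its last row by $\sqrt s$. Conditionally on $(S,s)$, this is the row model with $\Xi_*=S^{1/2}\Theta$.

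With $\lambda=(1-s)/s$, we have $\Theta^\top x_0=\sqrt{1-s}\,\xi_p=\sqrt\lambda\,\mu$. The prediction $\sqrt\lambda\,\widehat\mu$ therefore has risk at most
$$\kappa\,\mathbb E[\lambda\rho(s)]=\kappa\,\mathbb E\Big[r\,\frac{1-s}{s}+b\,\frac{(1-s)\alpha}{1-(1-s)\alpha}\Big],$$
where $\alpha\sim\mathrm{Beta}(r/2,a/2)$ is independent of $s$.

The product $(1-s)\alpha$ has law $\mathrm{Beta}(r/2,(N+1-r)/2)$. For $B\sim\mathrm{Beta}(i/2,(N+1-i)/2)$, we have $\mathbb E[B/(1-B)]=i/(N-i-1)$. The last display thus equals $\kappa F$. ∎

### D.2 Proof of Proposition 5

Write $\Xi=U\Lambda$, with $U$ a uniform $p\times r$ frame. Let $u$ be its last row and $U_j$ its first $j$ rows, where $r\le j<p$. Then
$$\xi_p=(U_j\Lambda)^\top\omega_j,\qquad \omega_j=U_j(U_j^\top U_j)^{-1}u,\qquad |\omega_j|^2\sim\frac{\chi^2_r}{\chi^2_{j-r+1}}. \tag{10}$$
The law follows from (F2), because $u^\top(U_j^\top U_j)^{-1}u$ is unchanged when $U$ is multiplied on the right by an invertible matrix. For $\omega=\omega_{p-1}$, we have $|\omega|^2=\alpha/(1-\alpha)$ with $\alpha=|u|^2\sim\mathrm{Beta}(r/2,a/2)$.

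Put $h=q-p+1=b-a+1$. If $h\le3$, return $\widetilde y_p$, whose risk is $q\le r+a+2$. Otherwise let $P$ project onto the orthogonal complement of $y_1,\dots,y_{p-1}$, which has dimension $h$. Return
$$\widehat\mu=\widetilde y_p-(h-2)P\widetilde y_p/|P\widetilde y_p|^2 .$$

Condition on $U$. We first show that $\mathbb E|P\xi_p|^2\le h|\omega|^2$. Rotate the first $p-1$ rows so that one has mean $\xi_p/|\omega|$, and condition on the other $p-2$. In their $(h+1)$-dimensional orthogonal complement, the chosen row is $\theta+z$, with $z$ standard Gaussian. If $z_\perp$ is the component of $z$ orthogonal to $\theta$, then
$$\frac{|P\xi_p|^2}{|\omega|^2}=\frac{|\theta|^2|z_\perp|^2}{|\theta+z|^2}.$$

Use the identity $\mathbb E[\chi_h^2\,g(\chi_h^2)]=h\,\mathbb Eg(\chi^2_{h+2})$ and the Poisson representation of a noncentral chi-square. With $J\sim\mathrm{Poisson}(|\theta|^2/2)$, the expectation of this ratio is
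$$h|\theta|^2\,\mathbb E\frac1{\chi^2_{h+3}(|\theta|^2)}=h|\theta|^2\,\mathbb E\frac1{h+1+2J}\le h|\theta|^2\,\mathbb E\frac1{2+2J}\le h .$$

By (F1) and Jensen's inequality, the risk given $U$ is at most
$$q-\frac{(h-2)^2}{h(1+s|\omega|^2)}\le q-\frac{b-a-3}{1+s|\omega|^2}\le\rho(s,\alpha)+a+3 .$$
Averaging over $\alpha$ proves the claim. ∎

## Appendix E Linearization, sketching, and adaptation proofs

### E.1 Proof of Lemma 7

Every combination $\sum_{i\le3}\theta_iy_i$ with $|\theta|=1$ has the law of $y_4$. Hence $\mathbb E\operatorname{tr}A=\mathbb E\operatorname{div}f(y_4)$. It remains to show that $\mathbb E|Ay_4|^2\le\mathbb E|f(y_4)|^2$.

Represent the four rows as $OH$, with $O$ Haar in $O(4)$ and independent of $H$. Fix $H$, put $g(v)=f(H^\top v)$ on $S^3$, and let $u$ be the last row of $O$. Then $f(y_4)=g(u)$ and
$$Ay_4=(\mathcal Rg)(u):=\frac d{dt}\Big|_{t=0}\ \operatorname*{average}_{v\perp u,\ |v|=1}\ g\big(tu+\sqrt{1-t^2}\,v\big).$$

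By (F5), $\mathcal R$ multiplies harmonics of degree $\ell$ by $-\cos((\ell+1)\pi/2)\in\{0,\pm1\}$. The harmonic expansion of a smooth function converges in $C^1$, so $\mathcal R$ may be applied term by term. Parseval's identity gives $\|\mathcal Rg\|_{L^2}\le\|g\|_{L^2}$. Averaging over $H$ completes the proof. ∎

### E.2 Proof of Lemma 8

Take $\Omega=\operatorname{diag}(c_i)$. Let $G$ be $q\times k$ standard Gaussian with rows $g_i$, and set $H=G^\top\Omega G$ and $t=\operatorname{tr}H^{-1}$. Polar decomposition and (F2) give
$$\mathbb E\operatorname{tr}(V^\top\Omega V)^{-1}=(q-k-1)\,\mathbb Et. \tag{11}$$
The hypothesis implies $q\ge k+10$. Since $H\succeq G^\top G$, the variable $t$ has a finite fourth moment, which justifies the integrations below.

Put $d_{ij}=c_i\,g_i^\top H^{-j}g_i\ge0$. Then
$$\sum_id_{i1}=k,\qquad \sum_id_{i2}=t,\qquad \sum_id_{i3}=\operatorname{tr}H^{-2}\le t^2 .$$
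Direct differentiation gives
$$\operatorname{div}_{g_i}(H^{-1}g_i)=t-t\,d_{i1}-d_{i2},\qquad \nabla_{g_i}t=-2c_iH^{-2}g_i .$$

Let $\phi(t)=(t-1/\lambda)_+$ and $\psi_i(t)=c_i\phi(t)/(1+c_it)$. Apply (F1) in $g_i$ to the field $\psi_i(t)H^{-1}g_i$. After rearrangement,
$$\mathbb E\Big[\phi(t)\Big(\frac{c_it}{1+c_it}-d_{i1}\Big)\Big]=\mathbb E\big[\psi_i\,d_{i2}+2\psi_i'\,d_{i3}\big].$$

Sum over $i$. Wherever $\phi(t)>0$, the hypothesis gives $\sum_ic_it/(1+c_it)\ge k+\Delta$. Also $\psi_i\le\phi/t$ and $\psi_i'\le\phi'/t$. Therefore
$$\Delta\,\mathbb E\phi\le\mathbb E[\phi+2t\phi']\le3\,\mathbb E\phi+2/\lambda .$$
It follows that $\lambda\,\mathbb Et\le1+2/(\Delta-3)\le1+3/\Delta$. Substitution into (11) proves the lemma. ∎

### E.3 Proof of Theorem 6

Estimator (4) is equivariant under rotations of the outputs. Its risk is therefore unchanged if $\Xi$ is also multiplied on the right by an independent Haar matrix, and we make this replacement. For $j<p$, define
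$$\mathcal F_j=\sigma(y_1,\dots,y_j),\qquad \Gamma_j=\mathbb E[\xi_p\xi_p^\top\mid\mathcal F_j],\qquad \Omega_j=I+\Gamma_j=\mathbb E[y_py_p^\top\mid\mathcal F_j],$$
and
$$D_j(s)=\operatorname{tr}\big[s\Gamma_j(I+s\Gamma_j)^{-1}\big],\qquad D_*(s)=\rho(s,r/p)=r+\frac{bsr}{a+sr}.$$
Convexity in $\alpha$ gives $D_*(s)\le\rho(s)$. For large $p$, we also have $4w\le a/2$.

**Step 1: comparison with the best linear rule.** Let $n_1=p-w$. Bayes' formula and left-sphericity show that $\Gamma_{n_1}$ depends only on the Gram matrix of the first $n_1$ rows. By right invariance, it commutes with every orthogonal matrix that commutes with this Gram matrix. Thus $\Gamma_{n_1}=\sum_\ell\gamma_\ell P_\ell$, and
$$\mathbb E\big[\|HP_\ell\|_F^2\mid\mathcal F_{n_1}\big]=wh_\ell(1+s\gamma_\ell).$$

Given $\Xi$ and $\mathcal F_{n_1}$, each block $HP_\ell$ has unit Gaussian noise in dimension $wh_\ell$. Formula (4) is the last row of the blockwise James–Stein estimate. Given $\mathcal F_{n_1}$, the $w$ rows and their means are exchangeable, so the last row carries a fraction $1/w$ of the risk. There are at most $p$ blocks. By (F1) and Jensen's inequality,
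$$\mathbb E|\widehat\mu-\mu|^2\le\mathbb E\sum_\ell\Big(h_\ell-\frac{h_\ell-4/w}{1+s\gamma_\ell}\Big)\le\mathbb ED_{n_1}(s)+\frac{4p}w. \tag{12}$$
The last term is at most $C\varepsilon r\le C\varepsilon D_*(s)$.

The sequence $\Gamma_j$ is a martingale and $D_j(s)$ is concave in $\Gamma_j$, so $\mathbb ED_j(s)$ decreases in $j$. It suffices to find some $i\le n_1$ with
$$\mathbb ED_i(s)\le(1+C\varepsilon)D_*(s). \tag{13}$$
We may assume $s\le1-\varepsilon$. For larger $s$, use $D_i(s)\le D_i(1-\varepsilon)/(1-\varepsilon)$ and the fact that $D_*$ is increasing. We now suppress $s$.

**Step 2: a lower bound for every sketch size.** Fix $r<k\le q$, and define
$$M_j=\mathbb E_V\operatorname{tr}(V^\top\Omega_jV)^{-1}\in[0,k].$$
We claim that some $i\in[p-4w,n_1]$ satisfies
$$\mathbb E\big((k-r)a/p-M_i\big)_+\le C(p+k)p^{-1/3}. \tag{14}$$

Fix $V$ and $j\in[p-4w,n_1-3]$, and put $n=j+1$ and $m=k-r$. The rows $V^\top y_1,\dots,V^\top y_j,V^\top y_p$ satisfy the hypotheses of Lemma 2(3). Let $f$ be the field of Lemma 2(1) for the last of them, and let $T_V$ be its quadratic form $y^\top\bar Qy$.

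Given $\mathcal F_j$, the projected rows with indices $j+1,j+2,j+3,p$ are left-spherical. Apply Lemma 7 to them conditionally. The resulting matrix $A$ is $\mathcal F_{j+3}$-measurable, and completing the square gives
$$\mathbb E\big[2\operatorname{tr}A-|AV^\top y_p|^2\mid\mathcal F_{j+3}\big]\le\operatorname{tr}(V^\top\Omega_{j+3}V)^{-1}.$$
Lemmas 7 and 2(1) therefore give $\mathbb E[M_{j+3}\mid\mathcal F_j]\ge2m-\mathbb E_V\mathbb E[T_V\mid\mathcal F_j]$. By Lemma 2(3),
$$\mathbb E\big(m(1-r/n)-\mathbb E[M_{j+3}\mid\mathcal F_j]\big)_+\le C(p+k)p^{-1/2}. \tag{15}$$

Convexity of the inverse trace makes $M_j$ a nonnegative submartingale. Hence
$$\mathbb E\operatorname{Var}(M_{j+3}\mid\mathcal F_j)\le\mathbb EM_{j+3}^2-\mathbb EM_j^2 .$$
Sum over $j=n_1-3,n_1-6,\dots,n_1-3w$. The sum is at most $k^2$, so for some such $j$ the left side is at most $k^2/w$. Moreover, $m(r/n-r/p)\le Ckw/p$. These two bounds and (15) prove (14) with $i=j+3$.

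**Step 3: choice of the sketch size.** Set
$$\lambda=\frac{1-s}s,\qquad \beta=\frac{sp}{a+sr},\qquad k_*=r+b\beta,\qquad L=p+b\beta=\frac prD_* .$$
Direct calculation gives
$$\operatorname{tr}\big[\Omega_j(\Omega_j+\lambda I)^{-1}\big]-k_*=(1-s)(D_j-D_*),\qquad \frac{q-k_*}\lambda=\frac{b\beta a}p. \tag{16}$$

Let $\Delta=\varepsilon^4L$ and $k=\lceil k_*+\Delta\rceil$. For large $p$, we have $\Delta\ge10$ and $r<k\le3L$. If $k\le q$, take $i$ from Step 2; otherwise take $i=n_1$. Define the event
$$\mathcal B=\big\{\operatorname{tr}[\Omega_i(\Omega_i+\lambda I)^{-1}]\ge k+\Delta\big\},$$
which is empty when $k>q$.

On $\mathcal B$, Lemma 8 and (16) give $M_i\le b\beta a/p+3\varepsilon^{-4}$. On the other hand, $(k-r)a/p\ge b\beta a/p+\varepsilon^5L$. Since $\varepsilon^9L\ge p^{2/3}$, the difference between these bounds is at least $\varepsilon^5L/2$ for large $p$. Markov's inequality and (14) give
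$$\Pr(\mathcal B)\le C\varepsilon^{-5}p^{-1/3}=C\varepsilon^4. \tag{17}$$
Outside $\mathcal B$, we use (16), $1-s\ge\varepsilon$, and $L\le D_*/\varepsilon^2$ to obtain
$$D_i\le D_*+\frac{2\Delta+1}\varepsilon\le(1+3\varepsilon)D_* . \tag{18}$$

**Step 4: the exceptional event.** Write the first $i$ rows as $Y'=\Xi'+Z'$. Let $P$ project onto $b$ eigenvectors of $Y'^\top Y'$ with the smallest eigenvalues. The matrix defining $D_i$ is bounded above by both $I$ and $s\Gamma_i$, so
$$D_i\le r+s\,\mathbb E\big[|P\xi_p|^2\mid\mathcal F_i\big].$$

Weyl's inequality gives $\|\Xi'P\|\le\|Y'P\|+\|Z'\|\le2\|Z'\|$. By (10), $|P\xi_p|\le2\|Z'\||\omega_i|$, and the two factors are independent. Since $i-r\ge a/2$, (F2) and (10) give
$$(\mathbb ED_i^2)^{1/2}\le r+Cs(p+q)\frac ra\le r+CL\frac ra\le\frac{CD_*}\varepsilon .$$
Here we used $s\le\beta$, which implies $s(p+q)\le2L$.

Cauchy–Schwarz and (17) now give $\mathbb E[D_i\mathbf 1_{\mathcal B}]\le C\varepsilon D_*$. Together with (18), this proves (13). The theorem follows from (12). ∎
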